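# Acceleration of proximal nonlinear conjugate gradient methods: a separation between quadratic and general smooth functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proximal nonlinear conjugate gradient methods replace the gradient by the forward-backward residual, which depends on a parameter $\mu$. This paper asks whether some choice of $\mu$ gives such methods the $\sqrt\kappa$ complexity of the conjugate gradient method, where $\kappa$ is the condition number. For a quadratic smooth term the answer is yes: with a large $\mu$, a three-term recurrence stays feasible and attains this complexity for every convex nonsmooth term. For a general smooth term the answer is no. We construct a strongly convex problem over a polytope on which every method that stays feasible, moves in the span of its residuals, and never increases $\mu$ needs $\kappa^{1-o(1)}$ iterations to reduce the distance to the solution by a factor larger than five. The bound allows unlimited memory and exact subspace minimization, and the proximal gradient method matches it up to the factor $\kappa^{o(1)}$. The same bound holds for generalized conditional gradient methods with a strongly convex regularizer.

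## 1 Introduction

We study the composite problem
$$\min_{x\in\mathbb R^n}\ f(x):=g(x)+h(x),\tag{1}$$
where $g$ is $m$-strongly convex with an $L$-Lipschitz gradient, and $h$ is proper, lower semicontinuous and convex. We write $\kappa=L/m$.

Hamana and Narushima [1] extended the three-term Hestenes–Stiefel method [2] to (1). They substitute the forward-backward residual $\eta_\mu$ for the gradient, choose $\mu$ by backtracking, and search along the resulting direction on $f$. Their method is fast in experiments, but no accelerated rate is known for it. Subspace methods built on the same residual are older, and Zibulevsky [3] suggested that they might have optimal worst-case complexity.

The parameter $\mu$ has no counterpart in the smooth theory, because $\eta_\mu=\nabla g$ for every $\mu$ when $h=0$. It is usually taken near $1/L$. However, a method with its own step size does not need $\mu$ to be small, and a larger $\mu$ supplies longer feasible directions. We therefore ask: *can $\mu$ be chosen so that a proximal conjugate gradient method is accelerated?*

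The known accelerated methods do not settle this, since each gives up one feature of [1]. FISTA [4] evaluates residuals at points that may lie outside $\operatorname{dom}f$. The method of Auslender and Teboulle [5] stays feasible, but does not center its proximal step at the point where it takes the gradient. The silver schedule [6] stays feasible and uses only residuals, but repeatedly increases $\mu$.

The known lower bounds do not settle it either. The classical bound is of order $\sqrt\kappa$ [7], and unrestricted composite methods attain it; see [8, 9] for optimal methods. Bounds above this order concern gradient descent with predetermined step sizes [10, 11], or other oracles and geometries [12–14]. To our knowledge, none applies to adaptive methods with memory that use exact residuals with large parameters.

Our contributions are as follows.

- For quadratic $g$ and arbitrary $h$, we give a three-term method with $\mu=1/m$ that stays feasible, never switches to the proximal gradient method, and needs $O(\sqrt\kappa\log(\kappa/\epsilon))$ iterations (Theorem 1).
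- For general $g$, we prove the lower bound $\kappa^{1-o(1)}$ for all feasible methods in the span of the residuals with nonincreasing parameters (Theorem 2). This is the main result. A single problem serves for all such methods and parameters, including those of [1].
- For $\mu=1/m$, the lower bound holds even without feasibility. Hence generalized conditional gradient methods cannot be accelerated by momentum or full correction (Remark 3).

Section 2 defines the class of methods. Section 3 treats quadratic functions, Section 4 proves the lower bound, and Section 5 concludes.

## 2 Notations and preliminaries

### 2.1 Notations and definitions

We work under the following assumption and denote the solution of (1) by $x^*$.

**Assumption 1.** The function $g$ is $m$-strongly convex, $\nabla g$ is $L$-Lipschitz continuous, and $h$ is proper, lower semicontinuous and convex.

For $\mu>0$, the forward-backward step and its residual are
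$$x^+=\operatorname{prox}_{\mu h}(x-\mu\nabla g(x)),\qquad \eta_\mu(x)=\frac{x-x^+}{\mu}.$$

We use two standard facts. First, $\operatorname{prox}_{\mu h}$ is nonexpansive and is the gradient of a convex function. Second, a convex function $\psi$ with a $1$-Lipschitz gradient satisfies [7, Theorem 2.1.5]
$$\tfrac12\|\nabla\psi(u)-\nabla\psi(v)\|^2\le\psi(u)-\psi(v)-\nabla\psi(v)^\top(u-v)\le\tfrac12\|u-v\|^2.\tag{2}$$

We say that a convex function $\chi$ has *curvature at most* a quadratic form $\mathcal Q$ if $\frac12\mathcal Q-\chi$ is convex. Such bounds add under sums. Under an affine substitution, $\mathcal Q$ is composed with the linear part.

### 2.2 Proximal nonlinear conjugate gradient methods

Put $\eta_k=\eta_{\mu_k}(x_k)$. The method of [1, Algorithm 3] uses the directions
$$d_0=-\eta_0,\qquad d_k=-\eta_k+\beta_kd_{k-1}-\gamma_k(\eta_k-\eta_{k-1}).\tag{3}$$
It either takes a step $x_{k+1}=x_k+\alpha_kd_k$ that decreases $f$, or switches to $x_{k+1}=x_k^+$. Its parameters satisfy $\mu_{k+1}\le\mu_k$. Thus it belongs to the following class.

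**Definition 1.** A sequence $\{x_k\}$ is a *residual sequence* with parameters $\mu_k>0$ if
$$x_k\in Y_k:=x_0+\operatorname{span}\{\eta_0,\dots,\eta_{k-1}\}\qquad\text{for all }k.$$
It is *feasible* if $x_k\in\operatorname{dom}f$ for all $k$.

The definition places no restriction on how $x_k$ and $\mu_k$ are selected. They may depend on complete knowledge of the problem. In particular, it covers every formula for $\beta_k$ and $\gamma_k$, every line search, and exact minimization of $f$ over $Y_k$.

## 3 An accelerated algorithm for quadratic functions

In this section $g$ is quadratic. We take $\mu=1/m$, which is $\kappa$ times the customary value.

**Algorithm 1.**

- **Step 0:** Given $x_0\in\operatorname{dom}f$, set $\mu=1/m$, $\theta=1/(1+\sqrt\kappa)$, $z_0=x_0$ and $k=0$.
- **Step 1:** Compute $x_k^+$. If $k\ge1$, set $z_k=(1-\theta)z_{k-1}+\theta x_k^+$.
- **Step 2:** Set $x_{k+1}=(1-\theta)x_k+\theta\big((1-\theta)z_k+\theta x_k^+\big)$.
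- **Step 3:** Increase $k$ by one and go to Step 1.

All updates are convex combinations of points of $\operatorname{dom}f$, so $\{x_k\}$ is a feasible residual sequence. Eliminating $z_k$ gives exactly the recurrence (3), with
$$\alpha_k=\mu\theta^2,\qquad\beta_k=(1-\theta)(1-\theta+\theta^2),\qquad\gamma_k=1-\theta.$$

**Theorem 1.** *Suppose Assumption 1 holds and $g$ is quadratic. Then Algorithm 1 satisfies*
$$\|x_k^+-x^*\|\le\kappa\Big(1-\frac1{1+\sqrt\kappa}\Big)^{k/2}\|x_0-x^*\|.$$

*Proof.* Translate so that $x^*=0$. Let $B=\mu\nabla^2g-I$, so that $0\preceq B\preceq(\kappa-1)I$, and write $\|v\|_B^2=v^\top Bv$. Let $\psi$ be the convex function with
$$\psi(0)=0,\qquad\nabla\psi(u)=\operatorname{prox}_{\mu h}(u-\mu\nabla g(0)).$$
Then $\nabla\psi(0)=0$ and $p_k:=x_k^+=\nabla\psi(-Bx_k)$. Put $\psi_k=\psi(-Bx_k)$. For $k\ge1$, (2) gives
$$\psi_k\le-p_k^\top Bx_k,\qquad \psi_k-\psi_{k-1}\le-p_k^\top B(x_k-x_{k-1})-\tfrac12\|p_k-p_{k-1}\|^2.$$
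Combining these with weights $\theta$ and $1-\theta$, and using Step 2, we obtain
$$\psi_k-(1-\theta)\psi_{k-1}\le-\theta(1-\theta)p_k^\top Bz_{k-1}-\theta^2p_k^\top Bp_{k-1}-\tfrac{1-\theta}2\|p_k-p_{k-1}\|^2.$$
By Step 1,
$$\tfrac12\|z_k\|_B^2=\tfrac{(1-\theta)^2}2\|z_{k-1}\|_B^2+\theta(1-\theta)p_k^\top Bz_{k-1}+\tfrac{\theta^2}2\|p_k\|_B^2.$$
Hence $E_k=\psi_k+\frac12\|z_k\|_B^2$ satisfies
$$E_k-(1-\theta)E_{k-1}\le\tfrac{\theta^2}2\|p_k-p_{k-1}\|_B^2-\tfrac{1-\theta}2\|p_k-p_{k-1}\|^2\le0,$$
because $\theta^2(\kappa-1)\le1-\theta$. Finally, (2) gives $\|p_k\|^2\le2E_k$ and $2E_0\le\|Bx_0\|^2+\|x_0\|_B^2\le\kappa^2\|x_0\|^2$. ∎

**Remark 1.** The ingredients of Theorem 1 are known. With $\mu=1/m$, the step $x^+$ is a generalized conditional gradient step, which is dual to mirror descent [15]. The residual is also a gradient in a suitable metric [16], and that metric is constant for quadratic $g$. Algorithm 1 is an accelerated method in this metric, in the optimistic form of [17]. Its role here is to show that a lower bound covering large $\mu$ cannot come from a quadratic $g$, whatever $h$ is.

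## 4 A lower bound for general smooth functions

As in the classical arguments [7, 18], we let each iteration reach only a few new coordinates. The gradient alone cannot enforce this for much more than $\sqrt\kappa$ iterations. We therefore let the gradient act on coordinates that the projection then keeps at zero, because other coordinates compete with them for a common constraint.

Section 4.1 builds functions that sustain this competition for almost as many iterations as their Lipschitz constant. Sections 4.2 and 4.3 combine them to handle all sizes of $\mu$.

### 4.1 Delay functions

Let $I$ be a finite rooted forest whose vertices $\nu$ carry weights $\omega_\nu>0$ and labels $\ell(\nu)\in\{1,\dots,T\}$. Let $I_\nu$ be the set of proper descendants of $\nu$. An *antichain* is a possibly empty set of vertices, none of which descends from another. A vector $w\in\mathbb R^I$ has *age at most* $k\ge0$ if $w_\nu=0$ whenever $\ell(\nu)>k$.

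For a differentiable function $\Phi(t,w)$ on $\mathbb R\times\mathbb R^I$, we call $t$ the *input*. At a given point we write
$$F=-\nabla_w\Phi(t,w),\qquad \operatorname{val}(I')=\max\Big\{\sum_{\nu\in A}(F_\nu-\omega_\nu):A\subseteq I'\text{ an antichain}\Big\}\ge0.$$

**Definition 2.** A continuously differentiable convex function $\Phi$ is a *delay of length $T$ and cost $\Lambda$* if the following hold.

- **(D1)** $\Phi(t,w)\ge0$ for $w\ge0$, and $0\le\partial_t\Phi\le1$ everywhere. If $t\le0$, then $\Phi(t,0)=0$ and $\partial_t\Phi(t,w)=0$ for all $w$.
- **(D2)** $\Phi$ has curvature at most $3t^2+\Lambda\sum_\nu\omega_\nu w_\nu^2$.
- **(D3)** If $w$ has age at most $k$ and $\ell(\nu)>k+1$, then $F_\nu\le\operatorname{val}(I_\nu)$.
- **(D4)** If $w$ has age at most $T-1$ and $t\ge3$, then $\operatorname{val}(I)\ge1/2$.

Property (D1) implies
$$\Phi(t,0)\le\max\{t,0\},\qquad\text{and}\qquad F\le0\ \text{ at }(t,0)\text{ when }t\le0.\tag{4}$$

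Let $H(t)$ equal $0$ for $t\le0$, $t^2/2$ for $0\le t\le1$, and $t-1/2$ for $t\ge1$. The function $H(H(t)-v)$ is convex. Its second derivative along a direction $(\dot t,\dot v)$ is almost everywhere at most $(|\dot t|+|\dot v|)^2+\dot t^2$, so it has curvature at most $3t^2+2v^2$. With one vertex of weight $1/2$, it is a delay of length $1$ and cost $4$.

The next lemma is the central step. It multiplies the length by $J$, and for $J\le\Lambda/16$ it multiplies the cost only by $O(J\log 2J)$.

**Lemma 1.** *Suppose there is a delay of length $T$ and cost $\Lambda$. Let $J=2^r$ with an integer $r\ge0$. Then there is a delay of length $1+J(T+1)$ and cost $8J(3r+10)\max\{\Lambda,16J\}$.*

*Proof.* Let $\Phi$ be the given delay, with forest $I$. Put
$$R=r+3,\qquad K=J(3R+1),\qquad c_s=2^{s-R}\quad(0\le s\le R),$$
so that $c_0=1/(8J)$ and $c_R=1$.

The new forest has roots $v_0,\dots,v_J$, each of weight $c_0$, with labels $\ell(v_i)=1+i(T+1)$. Below each $v_i$ with $i\ge1$ we attach $R$ copies of $I$, with variables $w^{i,0},\dots,w^{i,R-1}$. In copy $(i,s)$, the weights are multiplied by $8c_s$ and the labels are increased by $\ell(v_{i-1})$. With $t_i=K(v_{i-1}-v_i)$, define
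$$\widehat\Phi=H(H(t)-v_0)+c_0\sum_{i=0}^Jv_i+\frac1K\sum_{i=1}^J\Big[H(t_i-3R)+\sum_{s=0}^{R-1}c_s\,\Phi(t_i-3s,\,8Kw^{i,s})\Big].$$
This function is convex, and (D1) is immediate.

On copy $(i,s)$, the negative gradient of $\widehat\Phi$ is $8c_s$ times the vector $F$ of that copy. The weights carry the same factor, so $\operatorname{val}$ does too. On the roots,
$$-\partial_{v_i}\widehat\Phi=a_i-a_{i+1}-c_0,\tag{5}$$
where $a_0=H'(H(t)-v_0)$, $a_{J+1}=0$, and
$$a_i=H'(t_i-3R)+\sum_{s=0}^{R-1}c_s\,\partial_t\Phi(t_i-3s,\,8Kw^{i,s})\ge0\qquad(1\le i\le J).$$

*(D2).* Since $c_0+\dots+c_{R-1}\le1$, the curvature of $\widehat\Phi$ is at most
$$3t^2+2v_0^2+4K\sum_{i=1}^J(v_{i-1}-v_i)^2+8K\Lambda\sum_{i,s,\nu}8c_s\omega_\nu(w^{i,s}_\nu)^2.$$
The terms in $v$ total at most $16K\sum_iv_i^2=8K\cdot16J\sum_ic_0v_i^2$. Thus the cost is $8K\max\{\Lambda,16J\}$, as claimed.

*(D3).* Let the point have age at most $k$. First consider a copy $(i,s)$. If $k\ge\ell(v_{i-1})$, apply (D3) for $\Phi$. Otherwise $v_{i-1}=v_i=0$ and $w^{i,s}=0$, and (4) applies.

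Next consider a root with $\ell(v_i)>k+1$. Then $i\ge1$, and each copy below $v_i$ has age at most $T-1$ in its original labels. By (5), it suffices to bound $a_i-c_0$ by the value of the descendants of $v_i$.

If $t_i\le3$, then $a_i\le c_0$ by (D1). Otherwise, let $s$ be the largest index in $\{1,\dots,R\}$ with $t_i>3s$. By (D1),
$$a_i\le c_0+\dots+c_s\le2c_s.$$
Copy $(i,s-1)$ has input greater than $3$. By (D4), its value is at least $8c_{s-1}/2=2c_s$.

*(D4).* Here $v_J=0$ and $t\ge3$. If $v_0\le1$, then $a_0=1$. Otherwise some $v_{i-1}-v_i$ is at least $1/J$, so $t_i\ge3R+1$ and $a_i\ge1$. In both cases $a_i\ge1$ for some $i$. By (5), the antichain $\{v_i,\dots,v_J\}$ gives a value of at least $1-2c_0(J+1)\ge1/2$. ∎

For $\kappa\ge4$, define
$$Q=32\,(104\log_2\kappa)^{1+\log_2\log_2\kappa}=\exp\big(O((\log\log\kappa)^2)\big).\tag{6}$$

**Lemma 2.** *For every integer $0\le j\le\log_2\kappa$, there is a delay $\Phi_j$ of length at least $2^j$ and cost $2^jQ$.*

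*Proof.* Let $C_0=32$ and $C_j=104j\,C_{\lfloor j/2\rfloor}$. We show by induction that the cost $2^jC_j$ is attainable. The one-vertex delay covers $j=0$.

For $j\ge1$, apply Lemma 1 to $\Phi_{\lfloor j/2\rfloor}$ with $r=\lceil j/2\rceil$. The claim follows from $16\cdot2^r\le2^{\lfloor j/2\rfloor}C_{\lfloor j/2\rfloor}$ and $8(3r+10)\le104j$. The recursion has at most $1+\log_2j$ steps, so $C_j\le Q$. ∎

### 4.2 Construction of the problem

Let $N=2^q$ be the largest power of two not exceeding $\kappa/Q^3$. Put
$$S=\lceil4\log_2\kappa\rceil,\quad P=2(S+1),\quad\Gamma=16P,\quad\varepsilon=\frac{Q^2}\kappa,\quad\delta_j=2^j\varepsilon,\quad\sigma_j=\frac{2m}{\delta_j},\quad b_s=\frac{2^sm}{\kappa^3}.$$
We take $\kappa$ so large that $q\ge1$, $\kappa\ge384$, $\Gamma\ge768$ and $Q\ge4\Gamma$. Then
$$\delta_q=N\varepsilon\le1/Q,\qquad m\le\sigma_j\le L/Q^2\quad(1\le j\le q),\qquad b_S\ge L.\tag{7}$$
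Let $G$ be the set of multiples of $\varepsilon$ in $[0,1]$. It has at most $\kappa$ elements.

The coordinates of the problem are the vertices of a weighted forest, and the norm is $\|x\|^2=\sum_\nu\omega_\nu x_\nu^2$. Rescaling the coordinates turns this into the standard Euclidean norm.

A *block* of scale $j$, strength $b$ and input $t$ is a new copy $w$ of the forest of $\Phi_j$, with its weights multiplied by $b\Gamma/\sigma_j$. Its *term* is the function $b\,\Phi_j(t,\Gamma w)$. The full forest has three parts.

1. There is a root $\tau$ of weight $1$. Below it hangs the *initial block*, of scale $q$, strength $2m/\Gamma$ and constant input $3$.

2. For each $p\in G$ there is an isolated vertex $\zeta_p$, with the constraint
$$\tau\le p+\zeta_p.\tag{8}$$

3. For each $p\in G$ and $j\in\{1,\dots,q\}$ there is a *cascade* $(p,j)$. It consists of an isolated vertex $\zeta$, roots $e_1,\dots,e_S$, and blocks $W_0,\dots,W_S$ of scale $j$. The root $e_s$ has weight $Pb_s/\sigma_j$. The block $W_s$ has strength $b_s$ and input
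$$t_0=3(\tau-p)/\delta_j,\qquad t_s=3P(1-e_s)\quad(s\ge1).$$
The block $W_{s-1}$ hangs below $e_s$, and $W_S$ hangs below $\tau$. The cascade carries the constraints
$$\tau\le p+2s\delta_j+P\delta_j(1-e_s)+\zeta\qquad(1\le s\le S).\tag{9}$$

The $\zeta$-vertices of parts 2 and 3 receive positive weights with total $1/32$.

Let $C$ be the set of all $x\ge0$ that satisfy (8) and (9) and whose coordinates sum to at most $1$ along every root-to-leaf path. Without (8) and (9), this is the chain polytope of the forest [19].

Let $x_0\in C$ have every $e_s$ equal to $1$ and all other coordinates equal to $0$. Let $\bar x$ agree with $x_0$ except that $\tau=1$. We take $h$ to be the indicator function of $C$, and
$$g(x)=\frac m2\|x-\bar x\|^2+\phi(x),$$
where $\phi$ is the sum of the terms of all blocks.

To solve the problem, a method must move $\tau$ from $0$ to nearly $1$. Passing a point $p$ activates $W_0$, which is too weak to affect the solution much. Through (9), further progress activates blocks of doubling strength, and the last of them sends $\tau^+$ back to zero.

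**Lemma 3.** *This problem satisfies Assumption 1, and $\|x^*-\bar x\|\le1/4$.*

*Proof.* The function $\phi$ is convex. By (D2), its curvature is bounded by a diagonal form. Dividing each diagonal entry by the weight of its coordinate gives

- $\sigma_j\Gamma\,2^jQ=2\Gamma L/Q$ for a block coordinate of scale $j$;
- $27P\sigma_j\le27PL/Q^2$ for a coordinate $e_s$;
- $\sum_{p,j}27b_0/\delta_j^2\le27b_0\kappa^3=27m$ for $\tau$.

Each is at most $L/2\le L-m$, so Assumption 1 holds.

Let $\hat x$ be obtained from $\bar x$ by setting all $\zeta$-coordinates to $1$. Then $\hat x\in C$, and (4) gives
$$g(\hat x)\le\frac m{64}+\frac{6m}\Gamma+\sum_{p,j}\frac{3b_0}{\delta_j}\le\frac m{64}+\frac{6m}\Gamma+\frac{3m}\kappa\le\frac m{32}.$$
Since $\phi\ge0$ on $C$, we have $\frac m2\|x^*-\bar x\|^2\le g(x^*)\le m/32$. ∎

### 4.3 Analysis of the iterates

Fix a point $x$ and a parameter $\mu>0$. The point $x^+$ is the unique minimizer over $u\in C$ of
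$$\sum_\nu\Big[\partial_\nu g(x)(u_\nu-x_\nu)+\frac{\omega_\nu}{2\mu}(u_\nu-x_\nu)^2\Big].\tag{10}$$
The negative partial derivatives of (10) at $x^+$ are
$$M_\nu=-\partial_\nu g(x)-\frac{\omega_\nu}\mu(x_\nu^+-x_\nu).$$

**Lemma 4.** *Suppose $\nu$ is not a $\zeta$-vertex and $x_\nu^+>0$. Then $M_\nu\ge\sum_{\nu'\in A}M_{\nu'}$ for every antichain $A$ of proper descendants of $\nu$. In particular, $M_\nu\ge0$.*

*Proof.* Decrease $x_\nu^+$ by a small amount, and increase each coordinate in $A$ by the same amount. A root-to-leaf path that meets $A$ meets it once and passes through $\nu$, so no path sum increases. The constraints (8) and (9) contain no block coordinates, and decreasing $\tau$ or $e_s$ preserves them. The perturbation is therefore feasible, and the optimality of $x^+$ gives the claim. ∎

**Lemma 5.** *Consider a block of scale $j$ and strength $b$ that hangs below a vertex $\pi$.*

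1. *If the block is zero at $x$ and its input is nonpositive, then it is zero at $x^+$.*
2. *Suppose that $1/\mu\le\sigma_j$, and that $x\in C$ or $\mu=1/m$. If the block has age at most $k$ at $x$, then it has age at most $k+1$ at $x^+$. If in addition $k<2^j$, the input is at least $3$, and $x_\pi^+>0$, then $M_\pi\ge b\Gamma/2$.*

*Proof.* Let $F$ and $\omega^0$ be the negative gradient and the original weights of $\Phi_j$. For $\nu$ in the block,
$$M_\nu=b\Gamma\Big(F_\nu-\frac{\omega_\nu^0}{\sigma_j}\Big[\Big(m-\frac1\mu\Big)x_\nu+\frac{x_\nu^+}\mu\Big]\Big).$$
If $x_\nu=0<x_\nu^+$, then $M_\nu<b\Gamma F_\nu$. With (4) and Lemma 4, this proves the first claim.

Under the hypotheses of the second claim, the square bracket is at most $\max\{m,1/\mu\}\le\sigma_j$. Hence $M_\nu\ge b\Gamma(F_\nu-\omega^0_\nu)$ throughout the block. If $\ell(\nu)>k+1$ and $x_\nu^+>0$, then Lemma 4 and (D3) give
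$$M_\nu\ge b\Gamma\operatorname{val}(I_\nu)\ge b\Gamma F_\nu,$$
which is a contradiction. The last assertion follows from Lemma 4 applied to $\pi$, together with (D4). ∎

Since $\partial_\tau\phi\ge0$, we have
$$M_\tau\le m(1-\tau)+(\tau-\tau^+)/\mu.\tag{11}$$
Together with Lemma 4, this yields
$$\tau^+\le\tau+\mu m\qquad\text{whenever }\tau\ge0.\tag{12}$$

For $p\in G$, let $X(p)$ be the affine subspace of points that agree with $x_0$ in $\zeta_{p'}$ and in all cascades $(p',j)$, for every $p'\ge p$. These subspaces increase with $p$. By (8), every point of $C\cap X(p)$ has $\tau\le p$.

**Lemma 6.** *If $x\in X(p)$, $\tau\le p$ and $\tau^+\le p$, then $x^+\in X(p)$.*

*Proof.* Let $p'\ge p$. All blocks of a cascade $(p',j)$ are zero at $x$ and have nonpositive inputs. By Lemma 5, they are zero at $x^+$.

By (D1), the partial derivatives of $g$ at $x$ vanish in the $e$- and $\zeta$-coordinates that $X(p)$ fixes. Reset these coordinates of $x^+$ to their values at $x$. The result is feasible, because $\tau^+\le p$ and the blocks below these coordinates are zero. The objective (10) does not increase. By uniqueness, the reset changes nothing. ∎

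**Lemma 7.** *Let $1\le j\le q$, let $p$ and $p'=p+P\delta_j$ belong to $G$, and let $\delta_{j-1}<\mu m\le\delta_j$. Suppose $x\in C\cap X(p')$, and suppose that at $x$ the cascade $(p,j)$ has $\zeta=0$ and blocks of age at most $k<2^j$. Then $x^+\in X(p')$, and at $x^+$ this cascade has $\zeta=0$ and blocks of age at most $k+1$.*

*Proof.* We have $1/\mu\le\sigma_j$, so Lemma 5 gives the claim about ages. We next prove three implications.

(a) *If $t_s<3$, then $\tau^+\le p+2(s+1)\delta_j$.* The definition of $t_0$, or (9) with $\zeta=0$ when $s\ge1$, gives $\tau\le p+(2s+1)\delta_j$. Now apply (12).

(b) *If $t_S\ge3$, then $\tau^+=0$.* Otherwise (11) and (7) give $M_\tau<\sigma_j\le b_S\Gamma/2$, which contradicts Lemma 5.

(c) *If $1\le s\le S$ and $t_{s-1}\ge3$, then $e_s^+=0$.* Otherwise (D1) gives
$$M_{e_s}\le3Pb_s+\frac{Pb_s}{\sigma_j}\Big[m(1-e_s)+\frac{e_s-e_s^+}\mu\Big]<4Pb_s=\frac{b_{s-1}\Gamma}2,$$
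which again contradicts Lemma 5.

By (a) with $s=S$ and by (b), we have $\tau^+\le p'$. Lemma 6 then gives $x^+\in X(p')$.

For each $s\ge1$, (a) and (c) show that $\tau^+\le p+2s\delta_j$ or $e_s^+=0$. In either case $x^+$ satisfies (9) with $\zeta$ replaced by $0$. The objective (10) is uniquely minimized in this coordinate at $0$, so $\zeta^+=0$. ∎

We can now prove the main result.

**Theorem 2.** *There is an absolute constant $\kappa_0$ with the following property. For all $L,m>0$ with $\kappa=L/m\ge\kappa_0$, there are a problem (1) satisfying Assumption 1, with $h$ the indicator function of a polytope, and a point $x_0\in\operatorname{dom}f$, $x_0\ne x^*$, such that*
$$\|x_k-x^*\|\ge\frac15\|x_0-x^*\|\qquad\text{for all }k\le\frac{\kappa}{2Q^3}=\kappa\,e^{-O((\log\log\kappa)^2)}$$
*holds for*

1. *every feasible residual sequence from $x_0$ with $\mu_0\ge\mu_1\ge\cdots>0$;*
2. *every residual sequence from $x_0$ with $\mu_k\equiv1/m$, feasible or not.*

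*Proof.* Take the problem of Section 4.2. Since $x_k\in Y_k$, any affine subspace that contains $Y_k$ and $x_k^+$ also contains $Y_{k+1}$. The parameters are nonincreasing, so the iterations $0,\dots,N-1$ split into the following consecutive, possibly empty groups.

*Iterations with $\mu_km>\delta_q$.* We claim that during this group, $Y_k$ lies in the affine subspace of $X(0)$ on which $\tau=0$ and the initial block has age at most $k$. This holds for $k=0$. Suppose it holds for $k$. If $\tau^+>0$ at $x_k$, then (11) gives $M_\tau<m$, while Lemma 5 gives $M_\tau\ge m$. Thus $\tau^+=0$, and Lemmas 5 and 6 complete the induction.

In case 2 all iterations belong to this group, so $x_k$ has $\tau=0$ for every $k\le N$. The remaining groups occur only in case 1.

*Iterations with $\delta_{j-1}<\mu_km\le\delta_j$, for $j=q,\dots,1$.* Let $N_j$ be their number, and divide them into $\lceil N_j/2^j\rceil$ runs of at most $2^j$ consecutive iterations. Suppose $Y_k\subseteq X(p)$ at the start of a run. Then on $Y_k$ the cascade $(p,j)$ has $\zeta=0$ and zero blocks. Applying Lemma 7 inductively along the run, we get $Y_k\subseteq X(p+P\delta_j)$ at its end. The whole group therefore increases $p$ by at most $P(N_j\varepsilon+\delta_j)$.

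*Iterations with $\mu_km\le\varepsilon$.* By (12) and Lemma 6, each of these increases $p$ by at most $\varepsilon$.

Summing over the groups and using (7), we obtain $Y_N\subseteq X(p)$ with
$$p\le P(N\varepsilon+2\delta_q)\le3P/Q\le1/2.$$
In particular, every value of $p$ used above lies in $G$.

In both cases, $x_k$ has $\tau\le1/2$ for all $k\le N$. Lemma 3 gives $\|x_k-x^*\|\ge1/4$ and $3/4\le\|x_0-x^*\|\le5/4$. Since $N>\kappa/(2Q^3)$, the theorem follows. ∎

**Corollary 1.** *For every $L>0$ and every sufficiently large $k$, there are a convex problem (1) with $L$-Lipschitz $\nabla g$ and a feasible point $x_0\ne x^*$ such that every feasible residual sequence from $x_0$ with nonincreasing parameters satisfies*
$$f(x_k)-f(x^*)\ge\frac{L\|x_0-x^*\|^2}{k^{1+o(1)}}.$$

*Proof.* Choose $\kappa=k^{1+o(1)}$ with $\kappa/(2Q^3)\ge k$. By strong convexity and Theorem 2, $f(x_k)-f(x^*)\ge m\|x_0-x^*\|^2/50$. ∎

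**Remark 2.** The exponent in Theorem 2 is optimal, because the proximal gradient method with $\mu=1/L$ contracts $\|x_k-x^*\|$ by the factor $1-1/\kappa$. Each hypothesis of case 1 is also needed. Dropping feasibility, or the restriction to residuals, allows $O(\sqrt\kappa)$ iterations by restarting [4] or [5]. Dropping the monotonicity of $\mu_k$ allows $O(\kappa^{0.787})$ iterations [6]. Thus, in the worst case, a memoryless method that may increase $\mu$ is polynomially faster than every feasible residual method that never increases it.

**Remark 3.** Write $g_0=g-\frac m2\|\cdot\|^2$ and $h_0=h+\frac m2\|\cdot\|^2$. For $\mu=1/m$,
$$x^+=\operatorname*{argmin}_u\{\nabla g_0(x)^\top u+h_0(u)\}.$$
This is the generalized conditional gradient step [15] for the $m$-strongly convex regularizer $h_0$. Case 2 of Theorem 2 therefore gives the lower bound $\kappa^{1-o(1)}$ for every method that takes this step at affine combinations of $x_0$ and earlier outputs. This includes momentum, away-step and fully corrective variants. By Theorem 1, the same class needs only $O(\sqrt\kappa\log\kappa)$ steps when $g_0$ is quadratic. In contrast, the classical lower bound for linear minimization oracles [12] already holds for a quadratic function.

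## 5 Concluding remarks

We determined the exponent of $\kappa$ in the worst-case complexity of feasible residual methods with nonincreasing parameters. It is $1/2$ when $g$ is quadratic, by Theorem 1 and the classical lower bound. It is also $1/2$ when $h=0$, where the class contains Nesterov's method. For general $g$ and $h$ it is $1$. Hence no choice of coefficients, line search or initial parameter gives the method of [1] a polynomial improvement over the proximal gradient method on this problem class.

Three questions remain open. We do not know whether the factor $\exp(O((\log\log\kappa)^2))$ can be removed. Our polytope is built for the proof, so the bound does not cover a prescribed regularizer such as the $\ell_1$-norm. Finally, for feasible residual methods with arbitrary parameter sequences, we know only that the exponent lies between $1/2$ and the silver exponent $\log_{1+\sqrt2}2$.

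## References

1. S. Hamana, Y. Narushima. Proximal nonlinear conjugate gradient methods for minimizing composite functions. arXiv:2604.11150 (2026).
2. L. Zhang, W. Zhou, D. Li. Some descent three-term conjugate gradient methods and their global convergence. *Optim. Methods Softw.* 22 (2007).
3. M. Zibulevsky. Speeding-up convergence via sequential subspace optimization: current state and future directions. arXiv:1401.0159.
4. A. Beck, M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.* 2 (2009).
5. A. Auslender, M. Teboulle. Interior gradient and proximal methods for convex and conic optimization. *SIAM J. Optim.* 16 (2006).
6. J. Bok, J. M. Altschuler. Accelerating proximal gradient descent via silver stepsizes. *COLT* (2025).
7. Y. Nesterov. *Introductory Lectures on Convex Optimization.* Kluwer (2004).
8. U. Jang, S. Das Gupta, E. K. Ryu. Computer-assisted design of accelerated composite optimization methods: OptISTA. arXiv:2305.15704.
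9. M. Upadhyaya, D. Berg Thomsen, A. Dieuleveut, A. B. Taylor. An optimal first-order method for smooth and strongly convex composite optimization and its stationary limit. arXiv:2605.22929 (2026).
10. K. Liu, Y. Ye. Silver rate is (almost) optimal for gradient descent: the strongly convex case. arXiv:2609.26873 (2026).
11. Y. Jeong, Y. Hong. Silver rate is sharp for gradient descent. arXiv:2611.30100 (2026).
12. M. Jaggi. Revisiting Frank–Wolfe: projection-free sparse convex optimization. *ICML* (2013).
13. D. Garber. Complexities of weak proximal oracle methods for composite convex optimization. arXiv:2609.24423 (2026).
14. R.-A. Dragomir, A. B. Taylor, A. d'Aspremont, J. Bolte. Optimal complexity and certification of Bregman first-order methods. *Math. Program.* 194 (2022).
15. F. Bach. Duality between subgradient and conditional gradient methods. *SIAM J. Optim.* 25 (2015).
16. L. Stella, A. Themelis, P. Patrinos. Forward-backward quasi-Newton methods for nonsmooth optimization problems. *Comput. Optim. Appl.* 67 (2017).
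17. J.-K. Wang, J. Abernethy. Acceleration through optimistic no-regret dynamics. *NeurIPS* (2018).
18. Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.* 184 (2020).
19. R. P. Stanley. Two poset polytopes. *Discrete Comput. Geom.* 1 (1986).
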